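# Bounds for the Ratio Between the Metric 2-Matching Problem Without Short Cycles and Its LP Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keep, in the standard integer program for the traveling salesman problem, only the subtour elimination constraints for sets of fewer than $k$ nodes. The solutions are then the 2-matchings with no cycle shorter than $k$. We study the worst-case ratio between this program and its LP relaxation when the costs satisfy the triangle inequality. Boyd and Carr proved that it is $4/3$ for $k=3$. We show that for every $k\ge3$ it lies between $2-2/k$ and $2-1/(36k)$, and that it is exactly $2-2/k$ over the instances whose LP has a half-integer optimum. The exact value without that assumption remains open for $k\ge4$. The main new tool is an algebraic bound on the number of components of a random even subgraph of a 4-regular, 4-edge-connected graph.

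## 1 Introduction

Let $K_n=(V,E)$ be the complete graph, with edge costs $c\ge0$. For $S\subseteq V$, write $\delta(S)$ for the edges with one end in $S$ and $E[S]$ for those with both. For $F\subseteq E$, write $x(F)=\sum_{e\in F}x_e$. Fix $k$ with $3\le k\le n$, and consider the integer program

$$
\begin{array}{llr}
\text{minimize } cx & &(1)\\
x(\delta(v))=2 & \text{for all } v\in V, &(2)\\
x(\delta(S))\ge2 & \text{for all } S\subset V \text{ with } 1\le|S|<k, &(3)\\
0\le x_e\le1 & \text{for all } e\in E, &(4)\\
x \text{ integer.} & &(5)
\end{array}
$$

Its solutions are the spanning collections of disjoint cycles, or *2-matchings*, in which every cycle has at least $k$ nodes. Let $2M_k$ be the optimal value. Let $Q_k$ be the polytope defined by (2)–(4), and put $LP_k=\min\{cx:x\in Q_k\}$.

These programs link two classical lower bounds for the traveling salesman problem (TSP). For $k=3$ they are the 2-matching problem and the fractional 2-matching problem. For $k>n/2$ they are the TSP and its subtour relaxation. The case $k=4$, triangle-free 2-matching, is treated in the recent preprint [20], and the integer problem is NP-hard for each $k\ge6$ (see [6]).

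How large can $2M_k/LP_k$ be if $c$ satisfies the triangle inequality? Both ends of the range have been studied. For $k=3$, Boyd and Carr [3] proved the tight bound $4/3$. For the TSP, the ratio is at most $3/2$ [19], in fact slightly less [11], and is conjectured to be at most $4/3$. For general $k$, the only bound we know of is $2$, obtained by doubling the forest of Goemans and Williamson [10]. Related approximation results appear in [7, 13].

Our main result is that, under the triangle inequality,

$$2M_k\le\Big(2-\frac1{36k}\Big)LP_k, \tag{6}$$

and

$$2M_k\le\Big(2-\frac2k\Big)cx\quad\text{for every half-integer }x\in Q_k. \tag{7}$$

For each $k$ we also give an instance with a half-integer optimum and ratio $2-2/k$. So the worst-case ratio is $2-\Theta(1/k)$, and (7) is best possible.

All vertices of $Q_3$ are half-integer [2], so the case $k=3$ of (7) is the theorem of Boyd and Carr. For the TSP, half-integer points are conjectured to give the worst ratio [4, 15]. We have not been able to prove (7) for all points of $Q_k$. Our bounds give no improvement for the TSP itself.

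Section 2 contains the facts about even subgraphs that we need. Section 3 proves (7), deduces (6) from it, and presents the tight example.

We close the introduction with some definitions. Graphs may have parallel edges. An edge set is *even* if it gives every node even degree. A nonempty node set is *small* if it has fewer than $k$ nodes. For $x\in Q_k$, a set $S$ is *tight* if $x(\delta(S))=2$. A *1-edge* is an edge with $x_e=1$, and a *1-path* is a path of 1-edges, possibly a single node.

A *$k$-cover* is a multigraph $H$ on $V$ in which all degrees are even and every component has at least $k$ nodes. We write $H_e$ for the multiplicity of $e$. If $H_e\ge3$, deleting two copies of $e$ leaves a $k$-cover. Under the triangle inequality, shortcutting an Euler tour of each component shows that $2M_k\le cH$.

## 2 Even subgraphs

The convex hull of the even edge sets of a graph consists of the vectors $0\le z\le1$ such that

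$$z(Y)-z(\delta(X)\setminus Y)\le|Y|-1\quad\text{for all node sets $X$ and all }Y\subseteq\delta(X)\text{ with }|Y|\text{ odd} \tag{8}$$

(see [16, Chapter 29]). The following observation is a variant of Proposition 2 in [3].

**Proposition 1.** *Suppose that $0\le z\le2/3$, and that $z_e\le z(\delta(X)\setminus\{e\})$ whenever $e\in\delta(X)$. Then there is a random even set $Z$ with $\Pr(e\in Z)=z_e$ for every $e$.*

*Proof.* The second hypothesis is (8) for $|Y|=1$. For $|Y|\ge3$ we have $z(Y)\le\frac23|Y|\le|Y|-1$. ∎

For the rest of this section, $G$ is a 4-regular, 4-edge-connected graph with at least two nodes; it has no loops. We fix distinct edges $\alpha,\beta$ and put $E_0=E(G)\setminus\{\alpha,\beta\}$. We shall need a cheap, connected, Eulerian multigraph in which $\alpha$ and $\beta$ have opposite parities and neither is needed for connectivity. We obtain it by choosing the odd edges uniformly at random and then doubling a forest.

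Let $\mathbb F$ be the algebraic closure of $\mathbb F_2$. A *flow* is a vector $w\in\mathbb F^{E(G)}$ that sums to zero at each node. It is *rigid* if the only solutions $p,q\in\mathbb F^{V(G)}$ of

$$p_u+p_v=w_e(q_u+q_v)\quad\text{for all }e=uv\in E_0 \tag{9}$$

are constant. Such systems occur in the theory of parallel drawings [18]. The induction below uses splitting off, as Carr and Ravi [5] did for a different purpose on the same class of graphs.

**Lemma 2.** *There is a rigid flow with $w_\alpha=1$ and $w_\beta=0$.*

*Proof.* Adding a constant to a rigid flow, or multiplying it by a nonzero scalar, gives a rigid flow. So it suffices to find one with $w_\alpha\ne w_\beta$.

If $G$ has two nodes, give the value 1 to $\alpha$ and one edge of $E_0$, and 0 to the other two edges.

Otherwise, choose a node $v$ that is not an end of $\alpha$. By Lovász's splitting theorem [12], the edges at $v$ can be grouped into two pairs so that replacing each pair by a single edge gives a 4-edge-connected graph $G'$ on the other nodes. Call the new edges $e'$ and $e''$. If one of them replaces $\beta$, it takes over the role of $\beta$.

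In the vector space of flows on $G'$, consider the three conditions "$w$ is rigid", "$w_\alpha\ne w_\beta$" and "$w_{e'}\ne w_{e''}$". Each defines a Zariski-open set. The first two sets are nonempty by induction. The third is nonempty because some cycle contains $e'$ and avoids $e''$. Hence some flow satisfies all three. Extend it to $G$ by giving both edges of each pair the value of the edge that replaced them.

Let $p,q$ satisfy (9) in $G$. Adding the two equations of a pair that avoids $\beta$ gives the equation of its new edge. Thus $p$ and $q$ are constant away from $v$, and we may take both constants to be zero. Each pair contains an edge of $E_0$, so $p_v=w_{e'}q_v=w_{e''}q_v$. Therefore $p_v=q_v=0$. ∎

**Theorem 3.** *Let $Z$ be uniformly distributed over the even sets of $G$ that contain exactly one of $\alpha,\beta$. Partition the nodes into $s+1$ classes. Let $\gamma(Z)+1$ be the number of components of $(V(G),Z\cap E_0)$ after each class is shrunk to a node. Then $\mathbb E\,\gamma(Z)\le s/4$.*

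*Proof.* Fix a cycle $Z_0$ that contains $\alpha$ and avoids $\beta$, and a basis $C_1,\dots,C_m$ of the binary cycle space of $E_0$. Identifying sets with incidence vectors, the flows with $w_\alpha=1$, $w_\beta=0$ are

$$w(t)=Z_0+t_1C_1+\dots+t_mC_m,\qquad t\in\mathbb F^m.$$

The points $t\in\mathbb F_2^m$ correspond to the even sets that contain $\alpha$ and avoid $\beta$.

In (9), restrict $p$ and $q$ to be constant on each class and zero on the first class. The resulting matrix has $2s$ columns. The $s$ columns of $p$ are constant, and the $s$ columns of $q$ are affine in $t$. By Lemma 2, the columns are independent for some $t$. So some $2s\times2s$ minor $D(t)$ is a nonzero polynomial, and its degree is at most $s$.

Let $t\in\mathbb F_2^m$ correspond to the even set $Z$, and put $\bar Z=E(G)\setminus Z$. Then (9) says that $p$ is constant along the edges of $\bar Z\cap E_0$ and $p+q$ is constant along those of $Z\cap E_0$. The kernel therefore has dimension $\gamma(Z)+\gamma(\bar Z)$. After a constant change of column basis, that many columns vanish at $t$. Hence $D$ has a zero of multiplicity at least $\gamma(Z)+\gamma(\bar Z)$ at $t$.

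By the Schwartz–Zippel lemma with multiplicities [9], the multiplicities of a nonzero polynomial of degree at most $s$ at the points of $\mathbb F_2^m$ sum to at most $s2^{m-1}$. So $\gamma(Z)+\gamma(\bar Z)$ has average at most $s/2$ over these points.

All degrees in $G$ are even, so complementation is a bijection from these even sets to the even sets that contain $\beta$ and avoid $\alpha$. The theorem follows. ∎

**Corollary 4.** *For $Z$ as in Theorem 3:*

*(a) $\Pr(\alpha\in Z)=1/2$, and each edge of $E_0$ lies in $Z$ with probability $1/2$, whichever of $\alpha,\beta$ does.*

*(b) One can choose, together with $Z$, a random set $F\subseteq E_0\setminus Z$ such that $(Z\cap E_0)\cup F$ connects all nodes and $\Pr(e\in F)\le1/8$ for each $e$.*

*Proof.* Part (a) follows from complementation and the fact that each edge of $E_0$ lies on a cycle within $E_0$.

For (b), the vectors $(\Pr(e\in F))_{e\in E_0}$ attainable by randomized rules form a polytope. By separation, it suffices to find, for any weights $y\ge0$, a rule with $\mathbb E\,y(F)\le y(E_0)/8$.

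Choose $F$ by Kruskal's algorithm. For $\theta\ge0$, partition the nodes into the components formed by the edges of $E_0$ of weight at most $\theta$, and let there be $s+1$ classes. Then $F$ has exactly $\gamma(Z)$ edges of weight greater than $\theta$, which is at most $s/4$ in expectation. By 4-edge-connectivity, at least $2(s+1)-2=2s$ edges of $E_0$ join different classes, and all of them have weight greater than $\theta$. Integrating over $\theta$ completes the proof. ∎

## 3 Main Results

We first treat half-integer points. Boyd and Carr [3] break a doubled cut path at every third edge. We use patterns of period $k$, and pass them through the 4-edge-connected parts of the support with the help of Corollary 4.

**Theorem 5.** *Let $k\ge4$, and let $x\in Q_k$ be half-integer. Then there is a random $k$-cover $H$ with $\mathbb E\,H\le(2-2/k)x$.*

*Proof.* Take $2x_e$ copies of each edge $e$. We handle each component $G$ of this 4-regular graph separately, and use each edge of $G$ at most $1-1/k$ times in expectation. By (3), $G$ has at least $k$ nodes, and so does each side of any 2-edge cut.

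**Pieces and rings.** We use the cactus structure of 2-edge cuts [8, 14]. A *piece* is a maximal set of nodes of $G$, no two of which are separated by a 2-edge cut. After the pieces are shrunk, every edge between pieces lies on exactly one cycle. We call these cycles *rings*. The incidence graph of pieces and rings is a tree.

For a piece $P$, the graph $G_P$ consists of the *real* edges of $G$ inside $P$ and one *virtual* edge for each ring through $P$. The virtual edge joins the two nodes at which the ring meets $P$. The graph $G_P$ is 4-regular. If $|P|=1$, it consists of two virtual loops. If $|P|\ge2$, it is 3-edge-connected, and hence 4-edge-connected because its cuts are even.

A piece that lies on at most one ring is an *end piece*; it has at least $k$ nodes. Root the tree at an end piece. Each ring now has a parent piece and one or more child pieces. Each non-root piece has one *entry* ring. The rings of which a piece is the parent are its *exits*.

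A piece is *thin* if it is a single node, or if it has two nodes and lies on exactly two rings. Otherwise it is *thick*.

Colour the edges of each ring red and blue as follows. On a ring of even length, alternate the colours. On a ring of odd length, alternate them everywhere except at one *exempt* piece. This is the parent if the parent has at least two nodes, and otherwise a thick child. If neither choice is available, leave the ring uncoloured.

Each ring will receive a *phase*, uniformly distributed on $\{0,\dots,k-1\}$, which determines its use.

- In phase 0, none of its edges is used.
- In phase 1, a coloured ring uses either its red edges twice or its blue edges twice, with equal probability. An uncoloured ring uses each edge once.
- In every other phase, each edge is used once.

Every ring edge is thus used $1-1/k$ times in expectation. Call a ring *active* if each of its edges is used once.

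We work downwards from the root. Given the phase $\varphi$ of the entry ring of $P$, we choose the multiplicities of the real edges of $P$, and the phases and colours of its exits. At the root we draw $\varphi$ uniformly. In every case below, the real edges used once and the virtual edges of active rings form an even set in $G_P$. So all degrees in $H$ are even.

**Component sizes.** Let $H_P$ be the part of $H$ induced by $P$ and all pieces below it. We prove the following from the leaves upwards.

> $(*)$ Every component of $H_P$ has at least $k$ nodes, with at most one exception. An exceptional component contains both ends of the virtual entry edge and has at least $k-\varphi$ nodes. There is no exception if $P$ is an end piece, or if $P$ is thick and $\varphi\le1$.

At the root, this says that $H$ is a $k$-cover.

Suppose that $(*)$ holds for the children of an exit $R$ of $P$, and let $R$ have phase $\psi$. Then:

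(R1) A node of $P$ that meets a used edge of $R$ is connected to at least $k-\psi$ nodes below $R$.

(R2) If $R$ is active, the ends of its virtual edge in $P$ are connected in $H_P$.

(R3) A component of $H_P$ that lies entirely below $R$ has at least $k$ nodes.

Statement (R1) is immediate. If $R$ is active and $P'$ is a child, the two ends of the entry edge of $P'$ either coincide or are the only odd-degree nodes of $H_{P'}$. They are therefore connected. This proves (R2), and also (R3) for active rings.

In phase 0, (R3) is immediate. For a coloured ring in phase 1, an exempt child is thick and has no exceptional component. Every other child meets a doubled ring edge. Its exceptional component has at least $k-1$ nodes and is joined by that edge to a further node. This proves (R3).

It remains to describe the choices at $P$ and to check $(*)$ for the components that meet $P$.

**Case 1: $P$ is a single node.** Give its exit the phase $\varphi+1\bmod k$, and choose the colour fairly when one is needed. If $\varphi=k-1$, the node itself suffices for $(*)$. Otherwise the node meets a used edge of the exit, since a single node is never exempt. By (R1), its component has at least $1+(k-\varphi-1)$ nodes.

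**Case 2: $P$ is thin and has two nodes.** Here $G_P$ consists of two virtual and two real edges, all parallel. Give the exit the phase $\varphi+2\bmod k$, again with a fair choice of colour. If exactly one of the two rings is active, use one real edge, chosen fairly. Otherwise use both real edges once.

The exit is coloured. So for $\varphi\in\{k-2,k-1\}$ the entry is active and the exit is not. Each real edge is therefore used at most $1-1/k$ times in expectation.

The two nodes are always connected, which suffices when $\varphi\ge k-2$. For smaller $\varphi$, (R1) gives a component with at least $2+(k-\varphi-2)$ nodes.

**Case 3: $P$ is thick.** Every ring through $P$ is coloured, so it is active exactly when its phase is at least 2. We identify rings with their virtual edges. Let $\alpha$ be the entry and let $\beta$ be an exit. If either does not exist, take a real edge in its place, keeping $\alpha\ne\beta$.

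If $2\le\varphi\le k-3$, use all real edges once and give all exits the phase $\varphi+2$. By (R2), $P$ lies in one component of $H_P$. This component has at least $k$ nodes if $P$ is an end piece, and at least $2+(k-\varphi-2)$ nodes otherwise.

Now condition on $\varphi\in\{0,1,k-2,k-1\}$, an event of probability $4/k$. Draw $(Z,F)$ in $G_P$ from Corollary 4, coupled with $\varphi$ so that $\alpha\in Z$ exactly when $\varphi\ge k-2$. Use the real edges of $Z$ once and those of $F$ twice. A real edge has conditional expected use at most $\frac12+\frac28=\frac34$. Its overall expected use is therefore at most

$$\Big(1-\frac4k\Big)+\frac4k\cdot\frac34=1-\frac1k.$$

Let $\Gamma$ be the graph on $P$ formed by $Z\setminus\{\alpha\}$ and the real edges of $F$. Since $Z$ is even, the ends of whichever of $\alpha,\beta$ lies in $Z$ belong to one component of $\Gamma$. Call it the *main* component.

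The exits in $F$ connect the components of $\Gamma$. Choose a spanning tree of such exits on these components, rooted at the main one. Each other component makes a *request* of the exit leading to its parent in this tree. It asks for phase 1, with the colour of the ring edge at its own end of that exit. If the request is granted, (R1) puts the component in a component of $H_P$ with at least $k$ nodes.

A fixed exit lies outside $Z$ with probability $1/2$, and receives a request with probability at most $1/8$. So we can split the event that it lies outside $Z$ into three parts that grant all its requests:

- phase 0, with probability $1/4$;
- phase 1 in red, with probability $1/8$;
- phase 1 in blue, with probability $1/8$.

An exit in $Z$ gets phase 2 or 3 by a fair coin, with one special rule. Suppose that $P$ is not an end piece and has a real edge $g$ parallel to $\beta$. There is at most one such edge: this follows from 4-edge-connectivity if $|P|\ge3$, and from thickness if $|P|=2$. When $\beta\in Z$, we give $\beta$ phase 2 if $g\in Z$ and phase 3 otherwise. This choice is fair by Corollary 4(a). Together with the rule for $2\le\varphi\le k-3$, these choices make every exit phase uniform.

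If $P$ is an end piece, all edges of $F$ are real. Then $\Gamma$ is connected and $(*)$ holds. Otherwise only the main component remains to be checked.

- If $\alpha\in Z$, it contains both ends of $\alpha$, and $2\ge k-\varphi$.
- If $\beta\in Z$ has phase 2, then (R1) gives at least $2+(k-2)=k$ nodes.
- If $\beta\in Z$ has phase 3, take a cycle of $Z$ through $\beta$. By the special rule, this cycle has at least three nodes or consists of two exits. Then (R1) gives at least $3+(k-3)=k$ or $2+2(k-3)\ge k$ nodes.

This proves $(*)$ and the theorem. ∎

To treat an arbitrary point, we replace its small tight sets by 1-paths until it becomes half-integer. Undoing a replacement uses two ideas from the path TSP: the chain of narrow cuts [1], and the deletion of a tree edge that is alone in a narrow cut [17]. The difficulty is that the saving must survive many nested replacements. We therefore also track how it is correlated with the use of other edges.

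**Theorem 6.** *Let $k\ge4$ and $x\in Q_k$. Then there is a random $k$-cover $H$ with $\mathbb E\,H\le\big(2-\frac1{36k}\big)x$.*

*Proof.* Put $\tau=1/(12k)$. For a 1-edge $e$, let $\ell_x(e)$ be the smaller of $k$ and the number of nodes in the component of 1-edges containing $e$. Call $x$ *good* if there are a random $k$-cover $H$ and, for every 1-edge $e$, an event $A_e$ such that:

(i) $\mathbb E\,H_f\le(2-\tau/3)x_f$ for every edge $f$;

(ii) $\Pr(A_e)=\tau$, and $H_e\le1$ on $A_e$;

(iii) $\Pr(A_e\text{ and }H_f>0)\le3\tau\,(k+1-\ell_x(e))\,x_f$ for every edge $f$.

The events may depend on additional coin tosses. We show that every point of $Q_k$ is good.

A half-integer point is good. Indeed, Theorem 5 gives (i), and it gives $\Pr(H_e\le1)\ge1/k$ for each 1-edge $e$. Any sub-event of probability $\tau$ satisfies (iii), since the nonzero values of $x$ are at least $1/2$.

A convex combination of good points is also good. Each of its 1-edges is a 1-edge in every constituent, with no smaller value of $\ell$, so we can mix the distributions.

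Suppose that some point is not good, and choose one with as many 1-edges as possible. By the last paragraph, we may take it to be a vertex $x$ of $Q_k$. If every small tight set were the node set of a 1-path, the tight constraints (3) would be implied by the tight constraints (2) and (4). Then $x$ would be a vertex of $Q_3$, hence half-integer [2], and hence good.

So let $S$ be a minimal small tight set that is not the node set of a 1-path. Put $s=|S|\ge3$. By (2) and (3), the restriction of $x$ to $E[S]$ lies in the spanning tree polytope of $S$.

**Step 1: the structure of $S$.** For $U\subseteq S$, let $b(U)$ be the value of $x$ between $U$ and $V\setminus S$. Let $\xi(U)$ be its value between $U$ and $S\setminus U$. We have $b(S)=2$. Applying (3) to $U$ and to $S\setminus U$ gives

$$\xi(U)\ge1+|1-b(U)|\qquad\text{for }\emptyset\ne U\subsetneq S. \tag{10}$$

Call the cut $\{U,S\setminus U\}$ *narrow* if $\xi(U)<4/3$.

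Two narrow cuts cannot cross. Otherwise the $\xi$-values of their four corners would sum to less than $16/3$, whereas (10) makes this sum at least $8-b(S)=6$. Also, each side of a narrow cut has $b>2/3$, so no three sides are pairwise disjoint. Hence the narrow cuts form a chain. We can order $S$ as $v_1,\dots,v_s$ so that each narrow cut has a side $U_i=\{v_1,\dots,v_i\}$.

Suppose that a 1-edge leaves $S$ at $v$. By (10), $b(\{v\})=\xi(\{v\})=1$, so $v$ is $v_1$ or $v_s$. Moreover $S\setminus\{v\}$ is tight, and by minimality it is the node set of a 1-path. So $v$ meets no 1-edge inside $S$, as otherwise $S$ would be the node set of a 1-path too. It follows that

$$\ell_x(e)\le s-1\quad\text{for every 1-edge }e\in E[S]. \tag{11}$$

**Step 2: replacing $S$ by a path.** List the edges of $\delta(S)$ in the order of their ends in $S$. Call the first unit of their $x$-value *left* and the second unit *right*, dividing one edge if necessary. Obtain $x'$ from $x$ as follows. Move the left value to edges ending at $v_1$ and the right value to edges ending at $v_s$, keeping the ends outside $S$. Replace the values inside $S$ by the 1-path $v_1\dots v_s$.

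We claim that $x'\in Q_k$. Constraints (2) and (4) are clear. So is (3) for a set that is disjoint from $S$, contains $S$, or is contained in $S$.

For any other small set $X$, let $j=|X\cap\{v_1,v_s\}|$. At least $j$ edges of the new path leave $X\cap S$. The $x'$-value between $X\cap S$ and $X\setminus S$ is at most $j$. Hence $x'(\delta(X))\ge x(\delta(X\setminus S))\ge2$, which proves the claim.

Every 1-edge of $x$ outside $E[S]$ remains a 1-edge, and its value of $\ell$ does not decrease. Inside $S$, the number of 1-edges increases. So $x'$ is good, say with cover $H'$ and events $A'_e$. Put

$$\eta=3\tau(k+1-s),\qquad\text{so that}\qquad3\tau\le\eta\le\tfrac14-\tau.$$

For the edges of the new path, the coefficient in (iii) is at most $\eta$.

**Step 3: constructing $H$.** Keep $H'$ on $E[V\setminus S]$. For each used edge $uv_1$ with $u\notin S$, move all its copies to one edge $uv$ with $v\in S$. Choose this edge independently, with probability proportional to its left value. Do the same at $v_s$ with right values. We speak of *left* and *right copies*.

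Let $\omega$ denote all random choices so far, including those that define the events $A'_e$. For $f\notin E[S]$, the bounds (i) and (iii) for $H'$ carry over to the moved copies, with $x_f$ in place of $x'_f$.

Independently of $\omega$, draw a spanning tree $T$ of $S$ with $\Pr(e\in T)=x_e$. For $e\in T$, let $\xi_e$ be the $\xi$-value of its fundamental cut, and put $\varepsilon_e=\min(\xi_e,4/3)-1\ge0$. Define

$$z_e=\tfrac14\min\big(\xi_e-x_e,\ \tfrac43\big)\ \text{ for }e\in T,\qquad z_f=\tfrac14x_f\ \text{ for }f\in E[S]\setminus T.$$

Then

$$\tfrac14(1+\varepsilon_e-x_e)\le z_e\le\tfrac13\qquad\text{for }e\in T. \tag{12}$$

The vector $z$ satisfies the hypotheses of Proposition 1. A cut containing a non-tree edge $f$ also contains a tree edge $e$ of its fundamental cycle, and $z_e\ge z_f$. Now consider a cut containing a tree edge $e$. Every fundamental cycle through $e$ crosses the cut again, at its non-tree edge or at another tree edge. The required inequality then follows from the subadditivity of $t\mapsto\min(t,4/3)$.

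So, given $T$ and independently of $\omega$, we can draw an even set $Z\subseteq E[S]$ with marginals $z$. Let $J\subseteq T$ be the set whose odd-degree nodes are the nodes of $S$ that meet an odd number of moved copies. Use each edge of $J\triangle Z$ once, and every other edge of $T$ twice. All degrees are now even.

Call $e\in T$ *aligned at $i$* if its fundamental cut is a narrow cut with side $U_i$, all left copies end in $U_i$, and no right copy does. In that case $e\in J$ exactly when $H'$ uses $v_iv_{i+1}$ an odd number of times. To finish the construction, delete both copies of $e$ whenever $e$ is aligned at $i$, the edge $v_iv_{i+1}$ is unused in $H'$, and $e\notin Z$.

The result $H$ is a $k$-cover. This is clear if nothing is deleted. Otherwise, the deletions divide $T$ into the intervals of $v_1,\dots,v_s$ between the corresponding positions. The cover $H'$ uses no path edge at those positions. All left copies end in the first interval, and all right copies in the last. Hence the nodes of each component of $H'$ lie in one component of $H$.

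**Step 4: proof of (i).** Condition on $T$, and fix $e\in T$. If its fundamental cut is narrow, with side $U_i$, let $B_e$ be the event that $A'_{v_iv_{i+1}}$ occurs and $e$ is aligned at $i$. Otherwise let $B_e$ be empty. Put $p_e=\Pr(B_e\mid T)$. We claim that

$$\tau-\eta\varepsilon_e\le p_e\le\tau. \tag{13}$$

For a narrow cut, the left value outside $U_i$ and the right value inside $U_i$ total $|1-b(U_i)|$. This is at most $\varepsilon_e$ by (10), so (13) follows from (ii) and (iii) for $x'$. For any other cut, $\eta\varepsilon_e=\eta/3\ge\tau$.

Given also $\omega$, the expected value of $H_e$ is $1+z_e$ if $e\in J$. It is $z_e$ if $e$ is aligned at a position unused by $H'$. In all other cases it is $2-z_e$. On $B_e$, one of the first two cases holds. By (12), (13) and $\eta\le1/4$,

$$\mathbb E(H_e\mid T)\le2-z_e-\frac{p_e}3\le2-\frac{1-x_e}4-\frac\tau3.$$

When $e\notin T$, its expected use is $x_e/4$. Averaging over $T$ gives

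$$\mathbb E\,H_e\le x_e\Big(2-\frac{1-x_e}4-\frac\tau3\Big)+(1-x_e)\frac{x_e}4=\Big(2-\frac\tau3\Big)x_e.$$

**Step 5: proof of (ii) and (iii).** For a 1-edge $e\notin E[S]$, keep $A_e=A'_e$. We need only check (iii) for $f\in E[S]$. Such an edge is used only if $f\in T\cup Z$, an event independent of $\omega$. This gives the sufficient bound $\frac54\tau x_f$.

Now let $e\in E[S]$ be a 1-edge, so that $e\in T$ always. Condition on $T$. On the event $B_e\cap\{e\notin Z\}$ we have $H_e\le1$. The probability of this event falls short of $\tau$ by $d=\tau-p_e(1-z_e)\ge0$. For a narrow cut, $z_e=\varepsilon_e/4$, and for any other cut $p_e=0$. So (13) gives $d\le(\eta+\tau/4)\varepsilon_e$. Consequently

$$d':=\frac d{1-p_e}\quad\text{satisfies}\quad d'\le\tau\quad\text{and}\quad d'\le(\eta+\tau)\varepsilon_e.$$

For any $\omega$ outside $B_e$, the event $e\in J\triangle Z$ has probability $z_e$ or $1-z_e$, and so at least $\varepsilon_e/4$. On this event $H_e=1$. With an extra coin, retain a part of it having conditional probability exactly $d'$. The coin's success probability depends only on $T$ and $\omega$, and is at most $4(\eta+\tau)\le1$.

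Call the retained event $C_e$, and put $A_e=(B_e\cap\{e\notin Z\})\cup C_e$. Then $\Pr(A_e\mid T)=\tau$, so (ii) holds.

For $f\notin E[S]$, the use of $f$ is determined by $\omega$, and $\Pr(H_f>0)\le2x_f$. Hence

$$\Pr(A_e\text{ and }H_f>0)\le\eta x_f+2\tau x_f.$$

For $f\in E[S]$, there are three contributions:

- the case $f\in T$ contributes at most $\tau x_f$;
- the case $f\in Z\setminus T$ together with $B_e$ contributes at most $\tau x_f/4$;
- the case $f\in Z\setminus T$ together with $C_e$ contributes at most $4(\eta+\tau)x_f/4$.

For every $f$, the total is thus at most $(\eta+3\tau)x_f$. By (11), this proves (iii).

So $x$ is good, a contradiction. ∎

We can now state the main theorem.

**Theorem 7.** *Let $3\le k\le n$, and let $c\ge0$ satisfy the triangle inequality. Then*

$$2M_k\le\Big(2-\frac1{36k}\Big)LP_k.$$

*If $LP_k$ is attained at a half-integer point, then*

$$2M_k\le\Big(2-\frac2k\Big)LP_k.$$

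*Proof.* For $k=3$, both bounds follow from [3]. For $k\ge4$, apply Theorem 6 or Theorem 5 to an optimal point, take the cheapest outcome, and shortcut it. ∎

The second bound is attained for every $k$. Place $3k+1$ nodes on a line: $k+1$ at position $0$, one at each of $1,\dots,k-1$, and $k+1$ at position $k$. Let the costs be the distances.

To define $x$, choose one node in each end cluster. Join the other $k$ nodes of the cluster by a 1-path. Put the value $1/2$ on the triangle formed by the chosen node and the two ends of that path. Finally, join the two chosen nodes by a 1-path through the middle nodes, in order.

Any cut that divides one of the two $k$-node paths has value at least 2. Among the other cuts, those of value less than 2 separate these two paths. So $x\in Q_k$, and $cx=k$.

This point is optimal. Let $M$ be the set of middle nodes. Every $y\in Q_k$ satisfies

$$cy\ge y(E[M])+y(\delta(M))=(k-1)+\tfrac12y(\delta(M))\ge k.$$

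A 2-matching crosses each of the $k$ unit intervals an even number of times. If it missed two of them, the nodes between those two would contain a cycle shorter than $k$. Hence $2M_k\ge2(k-1)$, and $2M_k/LP_k=2-2/k$.

Finally, since the vertices of $Q_3$ are half-integer, Theorem 7 has a consequence for the ordinary fractional 2-matching problem.

**Corollary 8.** *Let $c\ge0$ satisfy the triangle inequality. If some optimal vertex of the fractional 2-matching problem satisfies the subtour elimination constraints for all sets of fewer than $k$ nodes, then $2M_k\le(2-2/k)LP_3$.*

We do not know whether $2M_k\le(2-2/k)LP_k$ holds for all metric costs. The first open case is $k=4$.
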